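\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\qed}{\hfill$\square$\medskip}
\title{Bounded Variational Gaps Vanish:\\ Statistical Guarantees for Variational Boosting Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guha, Bhattacharya and Pati proposed stochastic boundedness of the Kullback--Leibler gap as a guarantee for variational boosting that does not require an asymptotically normal posterior. We show that this guarantee improves itself. Consider an identifiable i.i.d.\ model with positive densities, not assumed even continuous in the parameter. Suppose that the posterior contracts at a polynomial rate and that Gaussian mixtures of matching bandwidth have a bounded gap. Then, at almost every true parameter, the gap tends to zero for every bandwidth of smaller order, and greedy boosting reaches any fixed accuracy in a number of steps independent of the sample size. At the parametric rate the same hypothesis forces the Bernstein--von Mises phenomenon, for which we obtain a necessary and sufficient condition. Whether a single Gaussian then has a vanishing gap depends on the dimension. In dimensions one and two it must. In every higher dimension we construct a model where it does not.
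\end{abstract}

\section{INTRODUCTION}

Variational Bayes replaces a posterior by its nearest neighbor, in Kullback--Leibler divergence, within a tractable family; see \citet{blei}. We call the minimal divergence the gap. Variational boosting tries to close the gap by growing a Gaussian mixture one component at a time \citep{guo,miller,locatello,campbell}.

Frequentist guarantees for variational methods come at two levels. At the first level, one controls the gap well enough to transfer concentration from the posterior to its approximation. Results of this kind appear in \citet{alquier}, \citet{yang} and \citet{zhang}, and \citet{nguyen} recently took a bounded gap as the basic hypothesis for consistency. These results locate the approximation but leave its shape undetermined. At the second level, one shows that the approximation is asymptotically exact, which is what uncertainty quantification requires. \citet{wang} do so under testing conditions and a uniform form of local asymptotic normality (LAN), and \citet{katsevich} under bounds on derivatives of the log posterior. For mixtures, \citet{huix} and \citet{petit} obtain vanishing gaps when the target is itself a continuous Gaussian mixture.

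Our starting point is \citet{guha}, who study a small bandwidth Gaussian mixture family under conditions on two moments of the log-likelihood ratio. They wish to cover posteriors of non-Gaussian shape, and their guarantee is a gap of order $O_P(1)$. In their section 3.2 they explain the obstacle to doing better. Approximation theory for mixtures needs smoothness of the random posterior density, and securing it might amount to assuming the hypotheses of the Bernstein--von Mises (BvM) theorem. Two questions remain. Can the gap be made to vanish without such hypotheses? Is a bounded gap really a weaker property than the BvM phenomenon?

We answer both at Lebesgue almost every true parameter. Theorem 1 shows that the first level guarantees imply the second, at any polynomial rate and for posteriors of any shape. Theorem 2 is a converse to the BvM theorem. It shows that, at the rate $n^{-1/2}$, the first level guarantees force the model to be approximately differentiable in quadratic mean and the posterior to be asymptotically normal. Theorems 3 and 4 decide whether a single Gaussian must then have a vanishing gap: the answer is yes for $d\le2$ and no for $d\ge3$. Under the moment bounds of \citet{guha} the answer is yes in all dimensions, and corollary 2 gives the exact limit of their gap. Theorem 5 carries the vanishing gap over to greedy boosting iterates.

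Several classical ideas enter. \citet{lecam70,lecam86} observed that a pointwise Lipschitz condition in Hellinger distance gives differentiability in quadratic mean almost everywhere, and the equivalence of this differentiability with LAN is treated in \citet{strasser}. \citet{ggs} characterize convergence of posteriors, but within the framework of \citet{ih}, which assumes regularity of the likelihood process. Here that regularity has to be deduced from the behavior of the posterior. We replace global tests by the theorem of \citet{doob}. The principle that a big-$O$ bound holding on a set improves to a little-$o$ expansion at almost all of its points is that of Rademacher, Stepanov \citep{federer} and \citet{cz}. The Kullback--Leibler divergence has no triangle inequality, and theorem 4 shows that the principle can fail for it.

\section{BACKGROUND AND TARGET}

Let $X_1,\dots,X_n$ be independent $\R^p$-valued observations from $P_\theta$, $\theta\in\R^d$, with density $f(x;\theta)$ relative to a $\sigma$-finite measure $\lambda$. The prior density is $\pi$. The posterior is $\Pi_n$, with density $\pi_n$. The following assumptions are in force throughout.

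\textit{Assumption 1:} The function $f$ is jointly Borel with values in $(0,\infty)$, and $\theta\mapsto P_\theta$ is one-to-one.

\textit{Assumption 2:} The function $\pi$ is Borel with values in $(0,\infty)$, and $\int|\log\pi(\theta)|e^{-b\|\theta\|^2}d\theta<\infty$ for some $b>0$.

Write $\ell(\theta,\theta';x)=\log\{f(x;\theta)/f(x;\theta')\}$ and $L_n(\theta,\theta')=\sum_{i\le n}\ell(\theta,\theta';X_i)$. Put $\xi_\theta=\sqrt{f(\cdot;\theta)}$, and let $h(\theta,\theta')=\|\xi_\theta-\xi_{\theta'}\|_{L^2(\lambda)}$ be the Hellinger distance. We abbreviate $KL(P_\theta\|P_{\theta'})$ to $KL(\theta\|\theta')$. The density of $N(0,\tau^2I_d)$ is $\varphi_\tau$, and $\varphi=\varphi_1$. Closed balls are $B(\theta,r)$ and $B_R=B(0,R)$, and $|B_R|$ is the volume. The variable $U$ is uniform on $B_1$ and independent of the data. Unless indicated otherwise, the data are drawn from $P_{\theta_0}$, and outer probability is used where measurability is in doubt.

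Fix $\alpha>0$ and set $r_n=n^{-1/\alpha}$, so that $\alpha=2$ is the parametric rate. In the local coordinate $u=(\theta-\theta_0)/r_n$ the posterior density is
\begin{equation}\label{local}
p_n(u)=\frac{e^{\Lambda_n(u)}\pi(\theta_0+r_nu)}{Z_n},\qquad \Lambda_n(u)=L_n(\theta_0+r_nu,\theta_0),
\end{equation}
where $Z_n$ is the normalizing constant. The posterior \emph{contracts at rate $r_n$} if for every $\epsilon>0$ there is $R$ with $\limsup_nP(\int_{B_R^c}p_n>\epsilon)\le\epsilon$.

For fixed $c_0\ge1$ and $M\in(0,\infty]$, the small bandwidth family of \citet{guha} and its gap are
$$\Q(\sigma)=\mathrm{conv}\{N(\mu,s^2I_d):\|\mu\|\le M,\ \sigma\le s\le c_0^{1/2}\sigma\},\qquad m_n^*(\Q)=\inf_{q\in\Q}KL(q\|\pi_n).$$
We always take $\|\theta_0\|<M$. The two first level guarantees are collected in one definition.

\textit{Definition:} The point $\theta_0$ is \emph{$\alpha$-tame} if the posterior contracts at rate $r_n$ and $m_n^*(\Q(\sigma_n))=O_P(1)$ for some deterministic sequence $\sigma_n\asymp r_n$.

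Our target is to determine what tameness implies. ``Almost every'' refers to Lebesgue measure, or equivalently to the prior.

\section{STATISTICAL PROPERTIES OF THE VARIATIONAL GAP}

\subsection{From a Bounded Gap to a Vanishing Gap}

Boundedness of the gap can be read off from a single observation. Let $g(t)=e^{t/2}-1-t/2\ge0$, and define
$$H(\theta,r)=\int h^2(\theta+ru,\theta)\varphi(u)du,\qquad y_{\theta,r}(x)=\int g(\ell(\theta+ru,\theta;x))\varphi(u)du.$$
The relevant condition is
\begin{equation}\tag{$\mathrm R_\alpha$}
\limsup_{r\to0}\frac{H(\theta_0,r)}{r^\alpha}<\infty,\qquad
\lim_{A\to\infty}\limsup_{r\to0}\frac{E_{\theta_0}[1\wedge(y_{\theta_0,r}/A)]}{r^\alpha}=0.
\end{equation}

\textbf{Theorem 1:} \textit{For every $\alpha>0$, the following hold at almost every $\theta_0$.}
\begin{enumerate}
\item[(a)] \textit{The point $\theta_0$ is $\alpha$-tame if and only if the posterior contracts at rate $r_n$ and $(\mathrm R_\alpha)$ holds.}
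\item[(b)] \textit{If $\theta_0$ is $\alpha$-tame, then $m_n^*(\Q(\sigma_n))\to0$ in probability for every positive sequence $\sigma_n=o(r_n)$.}
\end{enumerate}

Tameness follows from two simple conditions, with no global testing hypothesis:
\begin{equation}\tag{$\mathrm K_\alpha$}
\int KL(\theta_0\|\theta_0+ru)\varphi(u)du=O(r^\alpha)\quad\text{as }r\to0,
\end{equation}
\begin{equation}\tag{$\mathrm I_\alpha$}
\liminf_{\theta\to\theta_0}\ h^2(\theta,\theta_0)/\|\theta-\theta_0\|^\alpha>0.
\end{equation}

\textbf{Corollary 1:} \textit{Condition $(\mathrm K_\alpha)$ implies $(\mathrm R_\alpha)$. Almost every $\theta_0$ satisfying $(\mathrm R_\alpha)$ and $(\mathrm I_\alpha)$ is $\alpha$-tame.}

\textit{Remark 1:} This covers non-regular models. Let $T$ and $e$ be independent standard normal variables and observe $(T,Y)$. The threshold model $Y=1\{T\le\theta\}+e$ satisfies $(\mathrm K_\alpha)$ and $(\mathrm I_\alpha)$ with $\alpha=1$. The cusp model $Y=|T-\theta|^a+e$, $0<a<1/2$, satisfies them with $\alpha=1+2a$.

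\textit{Remark 2:} Put $\mu_2(\theta_0\|\theta)=E_{\theta_0}\ell(\theta,\theta_0;X_1)^2$. \citet{guha} use their assumptions 3--5 on the likelihood through bounds of the form
\begin{equation}\label{gbp}
KL(\theta_0\|\theta)\ge c\|\theta-\theta_0\|^2,\qquad KL(\theta_0\|\theta)+\mu_2(\theta_0\|\theta)\le C(\|\theta-\theta_0\|^2+\|\theta-\theta_0\|^a)
\end{equation}
with $a\ge2$. These give $(\mathrm K_2)$. They also give $(\mathrm I_2)$: the inequality $e^t-1-t\le C_A(e^{t/2}-1)^2+t^2/A$ yields $KL\le C_Ah^2+\mu_2/A$, and $A$ may be taken large. We do not use their theorem 1. The decomposition in its proof omits the entropy term $-d\log\sigma_n$. Cancelling that term requires $Z_n=O_P(1)$, which our proofs supply almost everywhere.

\subsection{A Converse to the Bernstein--von Mises Theorem}

Call the model \emph{approximately differentiable in quadratic mean} at $\theta_0$ if, for some $\dot\ell\in L^2(P_{\theta_0})^d$,
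\begin{equation}\label{dqm}
\big\|\xi_\theta-\xi_{\theta_0}-\tfrac12(\theta-\theta_0)^T\dot\ell\,\xi_{\theta_0}\big\|_{L^2(\lambda)}=o(\|\theta-\theta_0\|)
\end{equation}
as $\theta\to\theta_0$ along a set of Lebesgue density one at $\theta_0$. Let $J=E_{\theta_0}\dot\ell\dot\ell^T$ and $\Delta_n=n^{-1/2}\sum_i\dot\ell(X_i)$. When $J$ is nonsingular, put $\hat u_n=J^{-1}\Delta_n$ and $\hat\theta_n=\theta_0+\hat u_n/\sqrt n$.

\textbf{Theorem 2:} \textit{Let $\alpha=2$. At almost every $\theta_0$ the following are equivalent.}
\begin{enumerate}
\item[(a)] \textit{$1/p_n(U)=O_P(1)$.}
\item[(b)] \textit{The model is approximately differentiable in quadratic mean at $\theta_0$, and $J$ is nonsingular.}
\item[(c)] \textit{$d_{TV}(p_n,N(a_n,\Sigma))\to0$ in probability for some $a_n=O_P(1)$ and some fixed positive definite $\Sigma$.}
\end{enumerate}
\textit{In (c) one may take $a_n=\hat u_n$ and $\Sigma=J^{-1}$. Almost every $2$-tame point satisfies (a)--(c), and up to a null set $2$-tameness is equivalent to the single condition}
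\begin{equation}\label{single}
KL\big(N(\theta_0,n^{-1}I_d)\,\|\,\pi_n\big)=O_P(1).
\end{equation}
\textit{For $\alpha>2$, the $\alpha$-tame points form a null set.}

\textit{Remark 3:} Condition (a) is only a one-sided statement about order of magnitude. It says that $\pi_n\gtrsim n^{d/2}$ at most points within $n^{-1/2}$ of the truth. It nevertheless determines the limiting shape. In particular, the bounds \eqref{gbp} allow a non-Gaussian limit only on a null set of true parameters.

\textit{Remark 4:} The null set cannot be removed. Let $P_\theta=N(\theta,1)$ for $\theta\ge0$ and $P_\theta=N(2\theta,1)$ for $\theta<0$, with a normal prior. The point $0$ is $2$-tame, but the limiting log posterior has different curvatures on its two sides.

\subsection{A Single Gaussian and the Dimension Threshold}

Convergence in total variation does not control $KL(q\|\pi_n)$, which is sensitive to small sets where $\pi_n$ is very small. The next two theorems show when boundedness is enough to rule out such sets.

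\textbf{Theorem 3:} \textit{At almost every $2$-tame $\theta_0$, if either $d\le2$ or $(\mathrm K_2)$ holds, then}
\begin{equation}\label{klbvm}
KL\big(N(\hat\theta_n,(nJ)^{-1})\,\|\,\pi_n\big)\to0\ \text{ in probability},\qquad
KL\big(N(\theta_0,(nJ)^{-1})\,\|\,\pi_n\big)\rightsquigarrow\tfrac12\chi^2_d.
\end{equation}

\textbf{Theorem 4:} \textit{For every $d\ge3$ there is a model satisfying assumptions 1 and 2, with a standard normal prior, in which almost every $\theta_0$ is $2$-tame and satisfies theorem 2(c), and yet}
$$\inf_{\mu,\Sigma}KL\big(N(\mu,\Sigma)\,\|\,\pi_n\big)$$
\textit{does not tend to zero in probability.}

\textit{Remark 5:} \citet{guha} derive the two limits \eqref{klbvm} for the conjugate normal model. For $d\le2$ they follow almost everywhere from \eqref{single} alone, and for all $d$ they follow almost everywhere from \eqref{gbp}. In these cases every variational family that contains the Gaussians is asymptotically exact.

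\textbf{Corollary 2:} \textit{In the situation of theorem 3, let $n\sigma_n^2\to v\in(0,\infty)$ and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $J$. Then, in probability,}
\begin{equation}\label{limit}
m_n^*(\Q(\sigma_n))\to m_\infty:=\frac12\sum_{j:\,v\lambda_j>1}\big(v\lambda_j-1-\log(v\lambda_j)\big).
\end{equation}

\textit{Remark 6:} The limit is deterministic. It is positive exactly when the components are wider than the posterior in some direction. Hence $o(r_n)$ cannot be replaced by $O(r_n)$ in theorem 1(b).

\subsection{Sketch of Proof of Theorems 1--4}

The gap does not involve the value of the likelihood at the single point $\theta_0$. It only compares typical nearby points with each other. The first task is to compare them with $\theta_0$ itself, which we do by chaining over the sample sizes $n,2n,4n,\dots$

\textbf{Lemma 1:} \textit{For every $\alpha>0$ and almost every $\theta_0$, if $1/p_n(U)=O_P(1)$, then $\Lambda_n(U)$, $\log Z_n$ and $nh^2(\theta_0+r_nU,\theta_0)$ are all $O_P(1)$.}

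The lemma leads to $(\mathrm R_\alpha)$. For $\alpha=2$ it also makes $\theta\mapsto\xi_\theta$ Lipschitz on countably many pieces, so that Rademacher's theorem applies. Next, almost every point satisfying $(\mathrm R_\alpha)$ is surrounded by points that satisfy it uniformly. A change of measure transfers their bounds to $P_{\theta_0}$ and shows that $\log\pi_n$ is nearly flat at scales below $r_n$. This is the smoothness that mixture approximation needs.

For theorem 3 we cut a local window into about $s^{-d}$ cubes of side $s$. The chance that some observation makes the likelihood very small inside a given cube is a small multiple of $s^2$. A union bound therefore succeeds when $d\le2$. The model of theorem 4 shows that its failure for $d\ge3$ is real.

\section{CONVERGENCE ANALYSIS OF GREEDY BOOSTING}

\subsection{Steps of the Algorithm}

We choose each component by minimizing the objective itself, as in \citet{miller}, and we use prescribed weights. The algorithm needs neither $\alpha$ nor the normalizing constant of the posterior.

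\begin{algorithm}[h]
\caption{Greedy boosting with dictionary $\Gamma$ and target $\pi_n$}
For $k=1,2,\dots$:
\begin{enumerate}
\item Set $\gamma_k=2/(k+1)$. Since $\gamma_1=1$, no initial value is needed.
\item Find $\phi^{(k)}\in\Gamma$ minimizing $\phi\mapsto KL((1-\gamma_k)\psi_n^{(k-1)}+\gamma_k\phi\,\|\,\pi_n)$ to within $\gamma_k^2$.
\item Put $\psi_n^{(k)}=(1-\gamma_k)\psi_n^{(k-1)}+\gamma_k\phi^{(k)}$.
\end{enumerate}
\end{algorithm}

\subsection{Number of Updates}

\textbf{Theorem 5:} \textit{Let $\Gamma$ contain all isotropic Gaussians. For every $\alpha>0$, almost every $\alpha$-tame $\theta_0$ and every $\epsilon>0$, there is $k_\epsilon<\infty$ such that for all large $n$, with probability at least $1-\epsilon$,}
$$\sup_{k\ge k_\epsilon}KL(\psi_n^{(k)}\|\pi_n)\le\epsilon.$$
\textit{In particular, $KL(\psi_n^{(k_n)}\|\pi_n)\to0$ in probability whenever $k_n\to\infty$.}

\textit{Remark 7:} Corollary 2 of \citet{guha} asks for $k_n\gtrsim\exp(\sqrt n)$ and concludes that the gap is bounded. Their algorithm uses the linearized Frank--Wolfe step, about which theorem 5 makes no claim. We also count only updates, and not the cost of the nonconvex problem in step 2.

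\subsection{Sketch of Proof of Theorem 5}

The proof of theorem 1 approximates $p_n$ by a continuous mixture whose bandwidth and range of means do not depend on $n$. It remains to compare the iterates with that mixture. We use a variant of the averaging argument of \citet{libarron}, which \citet{huix} adapted to this direction of the divergence.

\textbf{Lemma 2:} \textit{Let $p$ be a density, let $\nu$ be a probability measure on $B_R$, and suppose that $q=\nu*\varphi_s$ has $KL(q\|p)<\infty$. Put $S=\int\sup_{m\in B_R}\varphi_s(u-m)du<\infty$. If algorithm 1 is run with target $p$ and a dictionary containing $\varphi_s(\cdot-m)$ for all $m\in B_R$, then}
$$KL(\psi^{(k)}\|p)\le KL(q\|p)+\frac{4(S+1)}{k+1}.$$

\section{CONCLUDING REMARKS}

Given contraction at the matching rate, a bounded mixture gap implies a vanishing one at almost every parameter. Non-Gaussian limits are confined to rates faster than $n^{-1/2}$, and boosting handles them with a bounded number of components at each accuracy. At the rate $n^{-1/2}$, one Gaussian suffices in dimensions one and two. In higher dimensions mixtures can be necessary even though the BvM theorem holds.

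The results concern correctly specified models of fixed dimension, and they give no rate of decay for the gap. The proofs use the fact that the neighbors of $\theta_0$ are also possible truths, so misspecified models would need a different argument.

\section{SUPPLEMENTARY MATERIALS (APPENDIX)}

\section*{REVISITING ALMOST EVERYWHERE THEOREMS}

Constants $c,C$ may change from line to line. Put $\kappa(\theta,r)=\int|\log\pi(\theta+ru)-\log\pi(\theta)|\varphi(u)du$. Apply Lebesgue's differentiation theorem to $\xi$, $\pi$ and $\log\pi$, using assumption 2 for the tail of the last integral. It shows that almost every $\theta_0$ satisfies
\begin{equation}\label{leb}
E\,h(\theta_0+rU,\theta_0)\to0,\qquad E|\pi(\theta_0+rU)-\pi(\theta_0)|\to0,\qquad\kappa(\theta_0,r)\to0\qquad(r\to0).
\end{equation}
\emph{We assume \eqref{leb} from now on.}

Doob's theorem states that, under assumption 1, for each Borel set $F$ and prior almost every $\theta_0$, we have $\Pi_n(F)\to1_F(\theta_0)$ almost surely; see \citet[section 6.2]{gv}. Call $\theta_0\in F$ a \emph{good point of $F$} if $F$ has density one at $\theta_0$ and $\Pi_n(F\cap B(\theta_0,\delta))\to1$ almost surely for every $\delta>0$. Applying Doob's theorem to the intersections of $F$ with rational balls shows that almost every point of $F$ is good. We use this for countably many sets $F$.

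We also use three published results.

\textit{Differentiation.} A Lipschitz map from a subset of $\R^d$ into a Hilbert space has a Lipschitz extension to $\R^d$, and the extension is Fr\'echet differentiable almost everywhere. These are the theorems of Kirszbraun and Rademacher; see \citet{bl}.

\textit{LAN} \citep[theorem 7.2]{vdv}. If \eqref{dqm} holds without restriction on $\theta$, then $E_{\theta_0}\dot\ell=0$ and, for every sequence $u_n\to u$,
\begin{equation}\label{lan}
L_n(\theta_0+u_n/\sqrt n,\theta_0)=\Lambda_n^\circ(u)+o_P(1),\qquad\Lambda_n^\circ(u):=u^T\Delta_n-\tfrac12u^TJu.
\end{equation}

\textit{Tests} \citep[theorem 7.1]{ggv}. Suppose that for every $\epsilon>0$, each subset of $\{\theta\in F:h(\theta,\theta_0)\le2\epsilon\}$ that is $\epsilon/2$-separated in $h$ has at most $D$ points. Then for every $A>0$ there are tests $\Phi_n$ such that, with a universal $c_1>0$,
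\begin{equation}\label{tests}
E_{\theta_0}\Phi_n\le\frac{D}{e^{c_1A^2}-1},\qquad E_\theta(1-\Phi_n)\le e^{-c_1nh^2(\theta,\theta_0)/4}\quad\text{if }\theta\in F,\ nh^2(\theta,\theta_0)>A^2.
\end{equation}

\section*{PROOF OF LEMMA 1}

Since $Ep_n(U)\le1/|B_1|$, the hypothesis gives $\log p_n(U)=O_P(1)$. Let $U'$ be an independent copy of $U$. By \eqref{local} and \eqref{leb}, $\Lambda_n(U)-\Lambda_n(U')=O_P(1)$. Fix $0<\epsilon<2^{-d/\alpha}/3$. By Markov's inequality there are $A$ and $n_0$ such that for $n\ge n_0$, all but a fraction $\epsilon$ of the pairs $(\theta,\theta')\in B(\theta_0,r_n)^2$ satisfy
\begin{equation}\label{pairs}
P_{\theta_0}(|L_n(\theta,\theta')|>A)\le\epsilon/8.
\end{equation}
Set $t_0=\epsilon/(4A)$ and define
$$\chi_{\theta,\theta'}(t)=E_{\theta_0}e^{it\ell(\theta,\theta';X_1)},\qquad\rho(\theta,\theta')=\sup_{|t|\le t_0}|1-\chi_{\theta,\theta'}(t)|^{1/2}.$$
Then $\rho$ is a pseudometric. The triangle inequality follows from the identity
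$$1-e^{i(a+b)}=(1-e^{ia})+(1-e^{ib})-(1-e^{ia})(1-e^{ib}),$$
the Cauchy--Schwarz inequality, and $E|1-e^{ia}|^2\le2|1-Ee^{ia}|$.

For a pair satisfying \eqref{pairs}, we have $|1-\chi^n|\le\epsilon/2$ on $[-t_0,t_0]$. By continuity, $\chi=\exp(n^{-1}\mathrm{Log}\,\chi^n)$ there, with the principal logarithm. The exponent has nonpositive real part, so $|1-\chi|\le n^{-1}|\mathrm{Log}\,\chi^n|\le\epsilon/n$. By Fubini's theorem there is a point $\theta_n$ for which
$$G_n=\{\theta\in B(\theta_0,r_n):\rho(\theta,\theta_n)\le\sqrt{\epsilon/n}\}$$
occupies at least a fraction $1-\epsilon$ of the ball. Since $(1-\epsilon)2^{-d/\alpha}>\epsilon$, the sets $G_n$ and $G_{2n}$ intersect. Hence $\rho(\theta_n,\theta_{2n})\le2\sqrt{\epsilon/n}$.

By \eqref{leb} there are $\theta_n'\in G_n$ with $h(\theta_n',\theta_0)\to0$. Then $\ell(\theta_n',\theta_0;X_1)\to0$ in probability, so $\rho(\theta_n',\theta_0)\to0$ and $\rho(\theta_n,\theta_0)\to0$. Summing along $n,2n,4n,\dots$ gives $\rho(\theta_n,\theta_0)\le7\sqrt{\epsilon/n}$. Thus $\rho(\theta,\theta_0)\le8\sqrt{\epsilon/n}$ on $G_n$. As $|1-\chi^n|\le n|1-\chi|$, we obtain
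$$|1-Ee^{it\Lambda_n(U)}|\le66\epsilon\qquad(|t|\le t_0,\ n\ge n_0).$$
The truncation inequality for characteristic functions gives $P(|\Lambda_n(U)|>2/t_0)\le132\epsilon$. Therefore $\Lambda_n(U)=O_P(1)$, and \eqref{local} gives $\log Z_n=O_P(1)$.

Finally, $E_{\theta_0}e^{L_n(\theta,\theta_0)/2}\le e^{-nh^2(\theta,\theta_0)/2}$. For all $a,b>0$ this implies
$$P\big(nh^2(\theta_0+r_nU,\theta_0)>b\big)\le P(\Lambda_n(U)<-a)+e^{(a-b)/2},$$
which proves the last claim. \qed

\section*{PROOF OF LEMMA 2}

Let $\bar\varphi(u)=\sup_{m\in B_R}\varphi_s(u-m)$. Fix a density $\psi$ with $KL(\psi\|p)<\infty$ and a weight $\gamma\in(0,1]$. Put $a=(1-\gamma)\psi$ and $\psi_m=a+\gamma\varphi_s(\cdot-m)$. Apply Jensen's inequality to the part of the integrand carrying the factor $a$, and the bound $\varphi_s(\cdot-m)\le\bar\varphi$ inside the logarithm of the other part. This gives, pointwise,
$$\int\psi_m\log\frac{\psi_m}p\,\nu(dm)\le a\log\frac{a+\gamma q}p+\gamma q\log\frac{a+\gamma\bar\varphi}p.$$
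Split off $\log(\psi/p)$ and $\log(q/p)$ respectively, use $\log x\le x-1$ on the remainders, and integrate:
$$\int KL(\psi_m\|p)\,\nu(dm)\le(1-\gamma)KL(\psi\|p)+\gamma KL(q\|p)+\gamma^2S.$$
For $\gamma=1$ the terms containing $\psi$ are absent. Thus $e_k=KL(\psi^{(k)}\|p)-KL(q\|p)$ satisfies $e_1\le S+1$ and $e_k\le(1-\gamma_k)e_{k-1}+\gamma_k^2(S+1)$. Induction gives $e_k\le4(S+1)/(k+1)$. \qed

\section*{AUXILIARY RESULTS}

\textbf{Lemma 3:} \textit{There are Borel sets $E_j$, $j\ge1$, whose union contains every $\theta$ with $nh^2(\theta+r_nU,\theta)=O_P(1)$, such that $\pi\le j$ on $E_j$ and}
\begin{equation}\label{holder}
h(\theta,\theta')\le2j\|\theta-\theta'\|^{\alpha/2}\qquad(\theta,\theta'\in E_j).
\end{equation}

\textit{Proof.} Let $E_j$ consist of the points $\theta$ with $\pi(\theta)\le j$ such that, for every $r>0$, the inequality $h(\cdot,\theta)>jr^{\alpha/2}$ holds on at most a fraction $2^{-d}/3$ of $B(\theta,r)$. By Fatou's lemma it suffices to check rational $r$, so $E_j$ is Borel. The covering property follows from $r_n/r_{n+1}\to1$ and $h\le\sqrt2$.

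If $\theta,\theta'\in E_j$ are at distance $r$, then $B(\theta,r)\cap B(\theta',r)$ contains a ball of radius $r/2$. The two exceptional sets cannot cover this ball. Some point is therefore within Hellinger distance $jr^{\alpha/2}$ of both $\theta$ and $\theta'$. \qed

\textbf{Lemma 4:} \textit{Let $\theta_0$ be a good point of $E_j$. Suppose that $1/Z_n=O_P(1)$, and that $h^2(\theta,\theta_0)\ge c\|\theta-\theta_0\|^\alpha$ on $F=E_j\cap B(\theta_0,\delta)$ for some $c,\delta>0$. Then the posterior contracts at rate $r_n$.}

\textit{Proof.} The set $\{\theta\in F:h(\theta,\theta_0)\le2\epsilon\}$ has Euclidean diameter $O(\epsilon^{2/\alpha})$. By \eqref{holder}, points of $F$ that are $\epsilon/2$-separated in $h$ are at Euclidean distance at least a constant times $\epsilon^{2/\alpha}$. So the tests \eqref{tests} exist. If $cR^\alpha>A^2$, Fubini's theorem gives
$$E_{\theta_0}\big[(1-\Phi_n)Z_n\,\Pi_n(F\setminus B(\theta_0,Rr_n))\big]\le j\int_{\|u\|>R}e^{-c_1c\|u\|^\alpha/4}du.$$
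Choose $A$ large and then $R$ large. The claim follows from $1/Z_n=O_P(1)$ and $\Pi_n(F)\to1$. \qed

We next control the local oscillation of the log-likelihood. Define
$$W_n(\theta,r)=\int|L_n(\theta+ru,\theta)|\varphi(u)du,\qquad Y_n(\theta,r)=\sum_{i\le n}y_{\theta,r}(X_i),$$
$$T_n(\theta,r)=\int\Big|\sum_{i\le n}\big(e^{\ell(\theta+ru,\theta;X_i)/2}-1\big)\Big|\varphi(u)du.$$
We have $\ell=2(e^{\ell/2}-1)-2g(\ell)$. Under $P_\theta$, the variable $e^{\ell/2}-1$ has mean $-h^2/2$ and second moment $h^2$. Therefore, with arguments $(\theta,r)$,
\begin{equation}\label{WTY}
W_n\le2T_n+2Y_n,\qquad2Y_n\le W_n+2T_n,\qquad E_\theta T_n\le nH/2+\sqrt{nH}.
\end{equation}
Subadditivity of $z\mapsto1\wedge z$ and Markov's inequality give
\begin{equation}\label{Ytail}
P_\theta(Y_n>\delta)\le(A/\delta)\,nE_\theta[1\wedge(y_{\theta,r}/A)]\qquad(0<\delta\le A).
\end{equation}
The functions $r^dH(\theta,r)$, $r^dy_{\theta,r}$ and $r^d\kappa(\theta,r)$ are nondecreasing and left-continuous in $r$. In particular, the sets defined below by conditions on all small $r$ are Borel.

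\textbf{Lemma 5:} \textit{If $\theta_0$ is $\alpha$-tame, then $KL(\varphi_\tau\|p_n)=O_P(1)$ for some $\tau>0$. The latter property implies both $1/p_n(U)=O_P(1)$ and $(\mathrm R_\alpha)$.}

\textit{Proof.} Work in local coordinates, where the component standard deviations lie in a fixed interval $[a,a']\subset(0,\infty)$. Given $\epsilon$, choose $K$ so that for large $n$, with probability at least $1-\epsilon$, some mixture $q$ in the family has $KL(q\|p_n)\le K$. For any set $G$, data processing gives
\begin{equation}\label{dp}
q(G)\log\{1/p_n(G)\}\le KL(q\|p_n)+\log2.
\end{equation}
By contraction there is $R$ such that also $q(B_R)\ge1/2$, with probability at least $1-2\epsilon$. For a large deterministic $R'$, the components with mean in $B_{R'}$ then have total weight at least $1/4$. Each of them dominates a fixed multiple of $\varphi_\tau$, where $\tau=a/2$. So $q=c\varphi_\tau+(1-c)q'$ for a density $q'$ and a deterministic $c\in(0,1)$. The bounds $q\ge c\varphi_\tau$ and $q\ge(1-c)q'$ give
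$$K\ge KL(q\|p_n)\ge c\,KL(\varphi_\tau\|p_n)-\log2.$$
This proves the first assertion.

Now assume $KL(\varphi_\tau\|p_n)=O_P(1)$. Since $\int\varphi_\tau|\log(\varphi_\tau/p_n)|\le KL(\varphi_\tau\|p_n)+2$, we have $\int\varphi_\tau|\log p_n|=O_P(1)$. Hence $1/p_n(U)=O_P(1)$, and lemma 1 gives $\log Z_n=O_P(1)$. By \eqref{local} and \eqref{leb}, $W_n=O_P(1)$, where here and below the arguments are $(\theta_0,\tau r_n)$.

The variable $b(X_1)=\int e^{\ell(\theta_0+\tau r_nu,\theta_0;X_1)/2}\varphi(u)du$ has mean $1-H/2$. Jensen's inequality gives $\prod_ib(X_i)\ge e^{-W_n/2}$. Thus $(1-H/2)^n\ge Ee^{-W_n/2}$ is bounded away from zero for large $n$, and $nH=O(1)$. By \eqref{WTY}, $T_n$ and then $Y_n$ are $O_P(1)$. Finally,
$$nE[1\wedge(y/A)]\le2nE[1-e^{-y/A}]\le-2\log Ee^{-Y_n/A},$$
and the upper limit in $n$ of the right side tends to zero as $A\to\infty$. This is $(\mathrm R_\alpha)$ along $r=\tau r_n$. Monotonicity of $r^dH$ and $r^dy$ extends it to all $r\to0$. \qed

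\textbf{Lemma 6:} \textit{Under $(\mathrm R_\alpha)$, the quantities $nh^2(\theta_0+r_nU,\theta_0)$, $1/Z_n$ and $W_n(\theta_0,\tau r_n)$, for every $\tau>0$, are $O_P(1)$. If the posterior also contracts at rate $r_n$, then $KL(\varphi\|p_n)=O_P(1)$, and so $\theta_0$ is $\alpha$-tame.}

\textit{Proof.} The first quantity has mean at most $CnH(\theta_0,r_n)$. The bound on $W_n$ follows from \eqref{WTY} and from \eqref{Ytail} with $\delta=A$. By \eqref{local},
$$0\le KL(\varphi\|p_n)\le\int\varphi\log\varphi+\log Z_n+W_n(\theta_0,r_n)-\log\pi(\theta_0)+\kappa(\theta_0,r_n).$$
Hence $1/Z_n=O_P(1)$. For each $R$, the variable $Z_n\int_{B_R}p_n$ has mean $\int_{B_R}\pi(\theta_0+r_nu)du=O(1)$. Contraction therefore gives $Z_n=O_P(1)$, and the display bounds $KL(\varphi\|p_n)$. \qed

Call a Borel set $F$ \emph{uniform} if it has the following three properties.
\begin{enumerate}
\item[(U1)] For some $C$, we have $\pi(\theta)\le C$ and $H(\theta,r)\le Cr^\alpha$ for all $\theta\in F$ and $r>0$.
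\item[(U2)] For each $\eta>0$ there are $A\ge1$ and $r_0>0$ such that $E_\theta[1\wedge(y_{\theta,r}/A)]\le\eta r^\alpha$ for all $\theta\in F$ and $r\le r_0$.
\item[(U3)] $\sup_{\theta\in F}\kappa(\theta,r)\to0$ as $r\to0$.
\end{enumerate}
Countably many uniform sets cover almost all points satisfying $(\mathrm R_\alpha)$. Indeed, (U1) is obtained by letting $C$ range over the integers, and (U3) by Egorov's theorem. For (U2), fix $\eta=1/m$. The sets on which the inequality holds with $A=k$ and $r_0=1/k$ increase with $k$ and cover all points satisfying $(\mathrm R_\alpha)$. Choose $k=k_m$ so that the omitted prior mass is below $\epsilon2^{-m}$, intersect over $m$, and let $\epsilon\to0$ along a sequence.

\textbf{Lemma 7:} \textit{Let $\theta_0$ be a good point of a uniform set $F$, and let the posterior contract at rate $r_n$. For each $\epsilon\in(0,1/2)$ there are $R$ and $s_0>0$ with the following property. For every deterministic sequence $s_n\in(0,s_0]$ and all large $n$, with probability at least $1-\epsilon$, some probability measure $\nu$ on $B_R$ satisfies $KL(\nu*\varphi_{s_n}\|p_n)\le4\epsilon$.}

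\textit{Proof.} Take $s_0\le1$. By \eqref{WTY}, \eqref{Ytail}, (U1) and (U2) with $\eta=1$, for large $n$,
$$\sup_{\theta\in F}P_\theta\big(W_n(\theta,s_nr_n)>\epsilon\big)\le Cs_0^{\alpha/2}/\epsilon.$$
Write $\theta_u=\theta_0+r_nu$. Changing measure from $P_{\theta_0}$ to $P_{\theta_u}$ inside the integral gives
$$E_{\theta_0}\Big[Z_n\int_{B_R}1\{\theta_u\in F,\ W_n(\theta_u,s_nr_n)>\epsilon\}\,p_n(u)du\Big]\le C|B_R|s_0^{\alpha/2}/\epsilon.$$
We have $1/Z_n=O_P(1)$ by lemma 6, and $\Pi_n(F)\to1$. Choose $R$ by contraction and then $s_0$ small. For large $n$, with probability at least $1-\epsilon$, the set
$$G=\{u\in B_R:\theta_u\in F,\ W_n(\theta_u,s_nr_n)\le\epsilon\}$$
has $p_n(G)>1-\epsilon$. Shrink $G$ so that $\log p_n$ is bounded on it, keeping this inequality. By (U3), for large $n$ and all $u\in G$,
\begin{equation}\label{flat}
\int|\log p_n(u+s_nz)-\log p_n(u)|\varphi(z)dz\le2\epsilon.
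\end{equation}
Let $\nu=p_n1_G/p_n(G)$ and $q=\nu*\varphi_{s_n}$. Convexity of $t\log t$ gives
$$\int q\log q\le\int\nu\log\nu=\int\nu\log p_n-\log p_n(G),$$
while \eqref{flat} gives $\int q\log p_n\ge\int\nu\log p_n-2\epsilon$. Subtracting, $KL(q\|p_n)\le2\epsilon-\log(1-\epsilon)\le4\epsilon$. \qed

\section*{PROOF OF THEOREMS 1 AND 5}

Theorem 1(a) follows from lemmas 5 and 6. It shows that almost every $\alpha$-tame point is a good point of a uniform set, so lemma 7 applies.

For theorem 1(b), take $s_n=\sigma_n/r_n$, which is eventually below $s_0$. On the event of lemma 7, keep $n$ fixed and let $k\to\infty$ in lemma 2. This produces finite mixtures of $N(\mu,\sigma_n^2I_d)$, $\mu\in B(\theta_0,Rr_n)$, with divergence at most $5\epsilon$. They belong to $\Q(\sigma_n)$ for large $n$, because $\|\theta_0\|<M$.

For theorem 5, take $s_n=s_0$. The divergence is invariant under the change to local coordinates. On the event of lemma 7, lemma 2 therefore gives
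$$KL(\psi_n^{(k)}\|\pi_n)\le4\epsilon+\frac{4(S+1)}{k+1}\qquad\text{for all }k.$$
Here $S$ depends only on $R$, $s_0$ and $d$. Since $\epsilon$ is arbitrary, both results follow. \qed

\section*{PROOF OF COROLLARY 1}

The identity $KL(\theta_0\|\theta)=h^2(\theta,\theta_0)+2E_{\theta_0}g(\ell(\theta,\theta_0;X_1))$ shows that $(\mathrm K_\alpha)$ bounds both $H(\theta_0,r)$ and $E_{\theta_0}y_{\theta_0,r}$ by $O(r^\alpha)$. This gives $(\mathrm R_\alpha)$.

By lemmas 6 and 3, almost every point satisfying $(\mathrm R_\alpha)$ is a good point of some $E_j$ and has $1/Z_n=O_P(1)$. Under $(\mathrm I_\alpha)$, lemma 4 gives contraction, and lemma 6 gives tameness. \qed

\section*{PROOF OF THEOREM 2}

Under (c), $p_n(U)$ differs by $o_P(1)$ from the $N(a_n,\Sigma)$ density at $U$, so (a) holds.

Each of (a) and (b) places $\theta_0$ in some $E_j$ of lemma 3; for (a) we use lemma 1. On $E_j$ the map $\xi$ is Lipschitz. After discarding a null set, we may assume that $\theta_0$ is a good point of $E_j$ and that \eqref{dqm} holds along $E_j$. Positivity of $f$ lets us write the derivative in the form used there. If (b) holds, its derivative is the same one, since two sets of density one intersect in a set of density one.

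For $\theta\notin E_j$, replace $P_\theta$ by $P_{\theta'}$, where $\theta'\in E_j$ and $\|\theta'-\theta\|=o(\|\theta-\theta_0\|)$. The modified model satisfies \eqref{dqm} without restriction. Hence \eqref{lan} holds in the original model whenever $\theta_0+u_n/\sqrt n\in E_j$. Also $\Lambda_n-\Lambda_n^\circ\to0$ in measure on each $B_R$, for the product of the data law and Lebesgue measure.

Put $F_n=Z_np_n$ and $F_n^\circ=\pi(\theta_0)e^{\Lambda_n^\circ}$. Since $\sup_{B_R}F_n^\circ=O_P(1)$, we have $\int_{B_R}(F_n^\circ-F_n)_+\to0$ in probability. Evaluated at a uniform point of $B_R$, the variable $F_n\wedge F_n^\circ$ converges in law to a variable with mean $\pi(\theta_0)$, because $\Delta_n\rightsquigarrow N(0,J)$. Fatou's lemma and \eqref{leb} give
$$\liminf_nE\int_{B_R}F_n\wedge F_n^\circ\ge\pi(\theta_0)|B_R|=\lim_nE\int_{B_R}F_n.$$
Thus $E\int_{B_R}(F_n-F_n^\circ)_+\to0$, and
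\begin{equation}\label{L1}
\int_{B_R}|F_n-F_n^\circ|\to0\quad\text{in probability, for every }R.
\end{equation}

Assume (a). If $J$ were singular, $u\mapsto u^T\Delta-u^TJu/2$ would be constant along $\ker J$ for $\Delta\sim N(0,J)$. The limit in law of $\int_{B_R}F_n^\circ$ would then increase almost surely to infinity with $R$. By \eqref{L1}, this contradicts the bound $Z_n=O_P(1)$ of lemma 1. So (b) holds.

Assume (b). Then \eqref{L1} gives $1/Z_n=O_P(1)$, and nonsingularity gives $h(\theta,\theta_0)\ge c\|\theta-\theta_0\|$ on $E_j$ near $\theta_0$. By lemma 4 the posterior contracts at rate $n^{-1/2}$. The densities $N(\hat u_n,J^{-1})$ are proportional to $F_n^\circ$ and are also tight in probability. Letting $R\to\infty$ after $n\to\infty$ in \eqref{L1}, we obtain (c) and
\begin{equation}\label{evidence}
Z_n\Big/\int F_n^\circ\to1\quad\text{in probability}.
\end{equation}

By lemmas 5 and 6, $2$-tameness implies (a) and \eqref{single}. Conversely, \eqref{single} bounds the gap and implies (a) by lemma 5. It therefore implies (c), and hence contraction.

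Finally let $\alpha>2$. By lemmas 5, 1 and 3, almost every $\alpha$-tame point is a density point of some $E_j$ and has $Z_n=O_P(1)$. Fix an integer $N$. Every $\theta\in E_j$ close enough to $\theta_0$ can be joined to $\theta_0$ by $N$ steps between points of $E_j$, each of length at most $3\|\theta-\theta_0\|/N$. By \eqref{holder},
$$h(\theta,\theta_0)\le2j\,3^{\alpha/2}N^{1-\alpha/2}\|\theta-\theta_0\|^{\alpha/2}.$$
As $N$ is arbitrary, $h^2(\theta,\theta_0)=o(\|\theta-\theta_0\|^\alpha)$ along $E_j$. Consequently $E|e^{\Lambda_n(u)}-1|\to0$ uniformly over $u\in B_R$ with $\theta_0+r_nu\in E_j$. This gives $Z_n\ge\pi(\theta_0)|B_R|-o_P(1)$ for every $R$, a contradiction. \qed

\section*{PROOF OF THEOREM 3}

We may assume that $\theta_0$ is as in the proof of theorem 2, and that it is a good point of a uniform set $F$. In the case of $(\mathrm K_2)$, a further countable decomposition lets us assume that $E_\theta y_{\theta,r}\le Cr^2$ for all $\theta\in F$ and $r\le r_0$. The main step is to prove, for each cube $K=[-R,R]^d$, that
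\begin{equation}\label{cube}
\int_K|\Lambda_n-\Lambda_n^\circ|\to0\quad\text{in probability}.
\end{equation}

Divide $K$ into $|K|s^{-d}$ cubes $K_l$ of side $s\le1$, with centers $u_l$. By density, choose $u_{l,n}\to u_l$ such that $\theta_l:=\theta_0+r_nu_{l,n}\in F\cap E_j$. By \eqref{lan}, $\Lambda_n(u_{l,n})=\Lambda_n^\circ(u_l)+o_P(1)$. For large $n$ we have $K_l\subset u_{l,n}+s[-1,1]^d$, and $\varphi$ is bounded below on $[-1,1]^d$. Hence, for fixed $s$,
\begin{equation}\label{split}
\int_K|\Lambda_n-\Lambda_n^\circ|\le C\sum_ls^dW_n(\theta_l,sr_n)+Cs|K|\sup_K\|\nabla\Lambda_n^\circ\|+o_P(1),
\end{equation}
where $C$ depends only on $d$.

Fix $\epsilon>0$. Since $\sup_K|\Lambda_n^\circ|=O_P(1)$, there is a constant $B$, \emph{independent of $s$}, such that the event
$$\Omega_n=\{\min_l\Lambda_n(u_{l,n})\ge-B\}$$
has probability at least $1-\epsilon$ for large $n$. On $\Omega_n$ we have $dP_{\theta_0}^n\le e^BdP_{\theta_l}^n$ for every $l$. Apply (U2) with $\eta=\epsilon e^{-B}/|K|$. The resulting $A$ is also independent of $s$. Write $y_l=y_{\theta_l,sr_n}$ and note that $n(sr_n)^2=s^2$. For large $n$, a union bound gives
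\begin{equation}\label{union}
P_{\theta_0}\big(\Omega_n\cap\{y_l(X_i)>A\text{ for some }i,l\}\big)\le e^B|K|s^{-d}\eta s^2=\epsilon s^{2-d}.
\end{equation}
By \eqref{WTY}, (U1) and (U2),
\begin{equation}\label{trunc}
E_{\theta_0}\Big[1_{\Omega_n}\sum_ls^d\Big(T_n(\theta_l,sr_n)+\sum_iA\wedge y_l(X_i)\Big)\Big]\le e^B|K|(Cs+A\eta s^2).
\end{equation}
If $d\le2$, the right side of \eqref{union} is at most $\epsilon$. Outside an event of probability $2\epsilon$, the sum in \eqref{split} is then at most twice the variable inside the expectation in \eqref{trunc}. Let $n\to\infty$, then $s\to0$, then $\epsilon\to0$. This proves \eqref{cube}. Under $(\mathrm K_2)$, the bound \eqref{trunc} holds without truncation and with right side $Ce^B|K|s$. In that case \eqref{union} is not needed, and \eqref{cube} holds for every $d$.

For any $\tau>0$, lemma 6 gives $\int|\Lambda_n-\Lambda_n^\circ|\varphi_{2\tau}=O_P(1)$, while $\sup_{K^c}\varphi_\tau/\varphi_{2\tau}\to0$ as $R\to\infty$. Thus \eqref{cube} extends to $\int|\Lambda_n-\Lambda_n^\circ|\varphi_\tau\to0$. Let $p_n^\circ$ be the density of $N(\hat u_n,J^{-1})$. By \eqref{local}, \eqref{leb} and \eqref{evidence}, $\int|\log p_n-\log p_n^\circ|\varphi_\tau\to0$ in probability. It follows that
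\begin{equation}\label{transfer}
KL(q_n\|p_n)=KL(q_n\|p_n^\circ)+o_P(1)\quad\text{whenever }\sup_u\frac{q_n(u)}{\varphi_\tau(u)}=O_P(1)\text{ for some }\tau.
\end{equation}
Taking $q_n=p_n^\circ$ gives the first limit in \eqref{klbvm}. Taking $q_n=N(0,J^{-1})$ gives the second, since $\hat u_n^TJ\hat u_n\rightsquigarrow\chi_d^2$. \qed

\section*{PROOF OF COROLLARY 2}

Use local coordinates centered at $\hat u_n$, in an eigenbasis of $J$. Put $p^\circ=N(0,J^{-1})$ and $v_n=n\sigma_n^2$.

For the upper bound, let $q^*=N(0,\mathrm{diag}(v\vee\lambda_j^{-1}))$. Then $KL(q^*\|p^\circ)=m_\infty$, and $q^*=\nu*\varphi_{\sqrt v}$ for a possibly degenerate Gaussian $\nu$. The mixture $q_R=\nu(\cdot\mid B_R)*\varphi_{\sqrt v}$ is at most $q^*/\nu(B_R)$, so
$$KL(q_R\|p^\circ)\le-\log\nu(B_R)+\int q_R\log(q^*/p^\circ)\to m_\infty\qquad(R\to\infty).$$
By lemma 2, for each $\epsilon>0$ some finitely supported $\nu'$ has $KL(\nu'*\varphi_{\sqrt v}\|p^\circ)<m_\infty+\epsilon$. The same holds with $v_n$ in place of $v$ for large $n$. In the original coordinates this mixture belongs to $\Q(\sigma_n)$ with probability tending to one. Now apply \eqref{transfer}.

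For the lower bound, every subsequence has a further subsequence along which the centered posterior converges to $p^\circ$ in total variation almost surely. Fix such an outcome. Every member of the family has the form $\nu_n*\varphi_{\sqrt{v_n}}$. A sequence of members with bounded divergence is tight by \eqref{dp}, and its weak limit points have the form $q=\nu''*\varphi_{\sqrt v}$. By joint lower semicontinuity of the divergence, it suffices to show that $KL(q\|p^\circ)\ge m_\infty$.

If this divergence is finite, $q$ has a covariance matrix $\Sigma$ with $\Sigma_{jj}\ge v$. The Gaussian maximum entropy property and Hadamard's inequality give
$$KL(q\|p^\circ)\ge\frac12\sum_j\big(\lambda_j\Sigma_{jj}-1-\log(\lambda_j\Sigma_{jj})\big)\ge m_\infty.$$
This completes the proof. \qed

\section*{PROOF OF THEOREM 4}

\textit{The model.} Let $\mathbb T=\R^d/\mathbb Z^d$, identified with $[0,1)^d$, and let $|w|$ be the distance from $w$ to $\mathbb Z^d$. For $k\ge1$ put $\epsilon_k=2^{-k}$ and
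$$b_k(w)=\epsilon_k|w|^{\epsilon_k-d}\quad(w\ne0),\qquad b_k(0)=0.$$
With $\omega$ the area of the unit sphere,
\begin{equation}\label{mass}
\int_{|w|\le\delta}b_k=\omega\delta^{\epsilon_k}\quad(0<\delta\le1/2),\qquad\int_{\mathbb T}b_k\le C.
\end{equation}
By Jensen's inequality, $z_k:=\int_{\mathbb T}e^{-b_k}\ge e^{-C}$. We have $b^2e^{-b}\le Cb^{1/4}$ for $b\ge0$, and $d/4+2<d$ for $d\ge3$. Therefore
\begin{equation}\label{beta}
\beta_k:=\int_{\mathbb T}b_k^2e^{-b_k}|w|^{-2}dw\le C2^{-k/4}.
\end{equation}
An observation is $X=(X',V,O)$. Here $X'\sim N(\theta,I_d)$ is independent of $(V,O)$, and $P(V=k)=3\cdot4^{-k}$ for $k\ge1$. Given $V=k$, the variable $O\in\mathbb T$ has density $o\mapsto z_k^{-1}\exp\{-b_k(2^k\theta-o)\}$. The prior is standard normal. Assumptions 1 and 2 hold, and the component $X'$ ensures $(\mathrm I_2)$.

\textit{Condition $(\mathrm R_2)$ holds everywhere.} Off the origin, $e^{-b_k/2}$ agrees with a Lipschitz function whose gradient has norm at most $Cb_ke^{-b_k/2}/|w|$. By \eqref{beta},
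$$h^2(\theta,\theta')\le C\|\theta-\theta'\|^2\Big(1+\sum_k4^{-k}4^k\beta_k\Big)\le C\|\theta-\theta'\|^2.$$
This gives the first half of $(\mathrm R_2)$.

For the second half let $r\le1$. On $\{V=k\}$ put $w=2^k\theta-O$ and $t=2^kr$. Then $\ell(\theta+ru,\theta;X)=\ell'+\ell''$, where $\ell'$ is the Gaussian log-likelihood ratio and $\ell''=b_k(w)-b_k(w+tu)$. Considering $\ell\ge-2$ and $\ell<-2$ separately gives
$$g(\ell)\le C(e^{\ell/2}-1)^2+(\ell')^2+|\ell''|1\{\ell''<-1\}.$$
After integration against $\varphi$, the first two terms have mean $O(r^2)$. We split the integral of the third into two regions.

Where $t\|u\|\le|w|/2$, the third term is at most $(\ell'')^2\le Cb_k(w)^2t^2\|u\|^2/|w|^2$. Given $V=k$, the variable $w$ has density $e^{-b_k}/z_k$. This region therefore contributes a mean of at most $Cr^2\sum_k\beta_k$.

Where $t\|u\|>|w|/2$, the third term is at most $b_k(w+tu)$, and $\varphi(u)\le Ce^{-|w|^2/(16t^2)}\varphi_{\sqrt2}(u)$. The image of $N(w,2t^2I_d)$ on $\mathbb T$ has density at most $C(1\vee t^{-d})$. By \eqref{mass}, the contribution $\zeta$ of this region satisfies
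$$\zeta\le C(1\vee t^{-d})e^{-|w|^2/(16t^2)},\qquad E_\theta[\zeta^{1/4}\mid V=k]\le C(1\wedge t^{3d/4}).$$
Since $4^{-k}=r^2(2^kr)^{-2}$ and $3d/4>2$,
$$E_\theta\zeta^{1/4}\le Cr^2\sum_k(2^kr)^{-2}\big(1\wedge(2^kr)^{3d/4}\big)\le Cr^2.$$
Altogether $E_\theta[1\wedge(y_{\theta,r}/A)]\le Cr^2(A^{-1}+A^{-1/4})$, which proves $(\mathrm R_2)$. By corollary 1, theorem 2 and lemma 1, almost every $\theta_0$ is $2$-tame, satisfies theorem 2(c), and has $\log Z_n=O_P(1)$. Fix such a point.

\textit{No Gaussian has a vanishing gap.} Take $n=4^k$, so that $r_n=2^{-k}$. Suppose that there are Gaussians $q_n$ with $KL(q_n\|p_n)\to0$ in probability. By Pinsker's inequality and theorem 2(c), $q_n$ approaches $N(\hat u_n,J^{-1})$ in total variation. Its mean is therefore $O_P(1)$, and its covariance tends to $J^{-1}$. In particular, $\sup_K|\log q_n|=O_P(1)$ for $K=[-1,2]^d$.

We also have $\int q_n|\log(q_n/p_n)|\le KL(q_n\|p_n)+\int|q_n-p_n|\to0$. Hence $\int_K|\log p_n-\log q_n|\to0$ in probability. By \eqref{local}, there are nonnegative $C_n=O_P(1)$ with
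\begin{equation}\label{ui}
\int_K(|\Lambda_n|-C_n)_+\to0\quad\text{in probability}.
\end{equation}

With probability $1-(1-3/n)^n>0.9$, some observation has $V_i=k$. On this event take the first such $i$, put $w=2^k\theta_0-O_i$, and write
$$\Lambda_n(u)=b_k(w)-b_k(w+u)+\Lambda_n'(u).$$
Conditionally on $V_1,\dots,V_n$, we have $Eb_k(w)\le C$ and $Ee^{\Lambda_n'(u)}=1$ for every $u$. Since $x_+^2\le2e^x$, both $b_k(w)$ and $\int_K(\Lambda_n')_+^2$ are $O_P(1)$ on this event.

Fix $\delta\in(0,1/2]$. Let $D\subset K$ be the ball of radius $\delta$ around the point $u^*\in[0,1)^d$ with $w+u^*\in\mathbb Z^d$. By \eqref{mass}, \eqref{ui} and the Cauchy--Schwarz inequality,
$$\omega\delta^{\epsilon_k}=\int_Db_k(w+u)du\le\big(C_n+b_k(w)\big)|B_\delta|+|B_\delta|^{1/2}\Big(\int_K(\Lambda_n')_+^2\Big)^{1/2}+o_P(1).$$
The left side tends to $\omega$ as $k\to\infty$, for every fixed $\delta$. The random coefficients on the right are $O_P(1)$ and do not depend on $\delta$. For small $\delta$ and all large $k$, the right side is therefore below $\omega/2$ on a part of our event of probability at least $1/2$. This is a contradiction. \qed

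\end{document}
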